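\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[boxed,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\source}{\mathrm{source}}
\newcommand{\sink}{\mathrm{sink}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tp}{^{\top}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{\textbf{Pooling in Layers: Electrical Flow Estimation\\
at a Rate Independent of the Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Becchetti, Bonifaci and Natale showed that a network of simple agents can
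estimate its own electrical flow by diffusing tokens, and they bounded the
convergence rate of this process. On $n$ nodes with weights in $[1,W]$, its
relaxation time can be of order $n^3W$. Standard acceleration reduces this only
to $n^{3/2}W^{1/2}$.

We give an anonymous, time-invariant linear dynamics that converges to the exact
potentials at rate $1-1/(5000N)$ on every connected weighted graph with at most
$N$ nodes. The agents must know $N$ and the range of the weights. Each of them
stores $O(\log(NW))$ numbers and broadcasts that many per round. The same rate
holds in expectation for a version with signed integer counters. We also show
that no local linear dynamics with a bounded number of registers has a rate
independent of the weights. The main tool is a local rule that reduces all
weighted degrees to at most $\theta$ and adds at most $12n/\theta$ to any
effective resistance.
\end{abstract}

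\section{Introduction}

Electrical flows are a basic subroutine in network optimization, and they appear
in models of how slime molds build transport networks~\cite{BMV}. Such models
have no central processor. This led Becchetti, Bonifaci and Natale~\cite{BBN} to
study two elementary protocols by which a network can find its own potentials:
Jacobi's iteration, and a diffusion of tokens that are released at the source and
absorbed at the sink. Their main theorem says that the expected token estimator
approaches the grounded potentials with error
\begin{equation}\label{eq:bbn}
 O\big((1-\kappa)^t\big),\qquad
 \kappa=\frac{\overline\lambda_2}{2n\,\vol_{\max}}
 \sum_{u\ne\sink}\frac{w_{u,\sink}}{w_{u,\sink}+\overline\lambda_2}.
\end{equation}
Here $\vol_{\max}$ is the largest weighted degree, and $\overline\lambda_2$ is the
algebraic connectivity of the network with the sink removed.

The dependence on the weights is a property of the process itself. Take a clique
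of $n/2$ nodes with edges of weight $W$, and join it to the sink by a path of
$n/2$ edges of weight $1$. A test vector that is constant on the clique and linear
on the path shows that the true spectral gap is $O(1/(n^3W))$. Widely separated
weights are typical of the slime mold dynamics, which drives the weights of unused
edges to zero. Two questions arise.
\begin{enumerate}
\item[(Q1)] Can agents that repeat one fixed, local, linear rule converge to the
potentials at a rate that depends neither on the weights nor on the bottlenecks of
the network?
\item[(Q2)] What does this cost in memory and communication, and how much of it can
be done with counters or with random walks?
\end{enumerate}

\subsection{Our contribution}

Throughout, the network is connected and synchronous, its weights are scaled to lie
in $[1,W]$, and the agents know $W$ and a bound $N\ge n$. On question (Q1) we prove
the following.
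\begin{enumerate}
\item A local \emph{capping} rule brings every weighted degree down to at most
$\theta$ and increases each effective resistance by at most an additive
$12n/\theta$ (Theorem~\ref{thm:cap}).
\item Coupling $O(\log(NW))$ capped copies of the network gives a \emph{layered
Jacobi method}, whose error after $t$ rounds is
\begin{equation}\label{eq:ours}
 O(N^6)\Big(1-\frac1{5000N}\Big)^t
\end{equation}
with an absolute implied constant (Theorem~\ref{thm:main}). This is our main result.
\end{enumerate}
The quantity $\kappa$ in \eqref{eq:bbn} is at most
$\vol(\sink)/(2n\vol_{\max})\le 1/(2n)$. So for $N=O(n)$, the gap in \eqref{eq:ours}
is within a constant factor of the \emph{best} case of \eqref{eq:bbn}, and it holds
on \emph{every} network. The resulting time for additive error $\epsilon$ in the
potentials is $O(n\log(n/\epsilon))$, which is optimal in the worst case up to the
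logarithm.

On question (Q2) we have three results.
\begin{enumerate}
\setcounter{enumi}{2}
\item The method can be run on signed integer counters with a resolution parameter
$K$. The expected estimator obeys \eqref{eq:ours}, and the estimator is always within
$O(N^8/K)$ of its expectation (Theorem~\ref{thm:counters}).
\item A diffusion of independent \emph{aging} random walkers gives an estimator whose
bias is at most $\epsilon$ times the largest potential after
$O(N^2\epsilon^{-1}\log(NW/\epsilon))$ rounds (Theorem~\ref{thm:aging}).
\item A local linear dynamics with $k$ registers per node that computes the exact
potentials has spectral gap $O(W^{-c_k})$ on some weighted $8$-cycle, where $c_k>0$
(Proposition~\ref{prop:lb}). So for such dynamics the memory has to grow with $W$.
\end{enumerate}
The protocols of \cite{BBN} use one register and need neither $N$ nor $W$, and on
particular networks they converge faster than \eqref{eq:ours}. We have not optimized
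our constants or the powers of $N$ in the prefactors.

\subsection{Related work}

\paragraph{Elementary protocols for electrical flows.}
Gillani and Bagchi~\cite{GB} gave a queueing version of token diffusion with small
messages. Its running time is governed by the worst-case hitting time, which can be
of order $n^3W$. They also survey distributed solvers based on Kaczmarz and Chebyshev
iterations, whose bounds are polynomial in $W$. Rebeschini and Tatikonda~\cite{RT}
analyze min-sum message passing on certain classes of graphs. To our knowledge, the
best previous worst-case guarantee for a local linear iteration comes from adding
momentum~\cite{Polyak,MGS} to Jacobi's method. This replaces the gap by its square
root and gives relaxation time $O(n^{3/2}W^{1/2})$. We reduce it to $O(n)$ when
$N=O(n)$, which is an improvement even for unit weights.

\paragraph{Consensus and Metropolis walks.}
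The closest result in spirit is Olshevsky's average consensus protocol~\cite{Ols}. It
also assumes a known $N\ge n$ and has rate $1-\Omega(1/N)$. It combines momentum with
Metropolis weights, whose hitting times are $O(n^2)$ by a theorem of Nonaka et
al.~\cite{NOSY}. In consensus one may choose the weights freely, because the limit
does not depend on them. In our problem the weights determine the answer. For unit
weights and $\theta=1$ our capping rule produces the Metropolis weights, and
Theorem~\ref{thm:cap} recovers the $O(n^2)$ bound.

\paragraph{Multilevel methods.}
We pass corrected demands between layers as in Brandt's full approximation
scheme~\cite{Brandt}, and Theorem~\ref{thm:cap} plays the part of the approximation
property in multigrid theory~\cite{Hack}. Our layers, however, all have the same
nodes and edges, and they run concurrently. Enlarged systems that separate the scales
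of the weights have been used in centralized solvers~\cite{BV,GKK}. The idea of slowing
down fast transitions so that a walker leaves a trap sooner is known in kinetic Monte
Carlo simulation~\cite{CV}.

\paragraph{General distributed algorithms.}
For polynomially bounded weights, Forster et al.~\cite{FGL} solve Laplacian systems in
the CONGEST model in $n^{o(1)}(\sqrt n+D)\log(1/\epsilon)$ rounds, where $D$ is the
diameter; see also~\cite{ALH}. These algorithms use identifiers and recursively built
graph minors. They are faster than ours when $D$ is small, and we claim no improvement
in that model. With exact real arithmetic, a node can also extrapolate the limit of a
linear iteration from $O(n)$ stored iterates by a nonlinear computation, as in
finite-time consensus~\cite{SH}. Like \cite{BBN}, we ask what a fixed linear rule can do.

\subsection{Outline}
Section~\ref{se:prelim} fixes notation, and Section~\ref{se:cap} analyzes the capping
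rule. Section~\ref{se:layers} presents the layered method and proves the main theorem.
Section~\ref{se:tokens} treats the two token processes, and Section~\ref{se:lb} gives
the lower bounds. Section~\ref{se:outlook} lists some open questions.

\section{Preliminaries on electrical networks and notation}\label{se:prelim}

Let $\mathcal G=(\mathcal V,\mathcal E,w)$ be a connected simple graph with $n\ge2$
nodes, $m$ edges and weights in $[1,W]$, with a source and a distinct sink. The
\emph{volume} of a node is $\vol(u)=\sum_{v\sim u}w_{uv}\le NW$. Vectors are indexed by
$\mathcal V\setminus\{\sink\}$ and are extended by $0$ at the sink. The \emph{grounded
Laplacian} $L$ is the symmetric positive definite matrix with
\[
 \vec y\tp L\vec y=\sum_{\{u,v\}\in\mathcal E}w_{uv}(y_u-y_v)^2 .
\]
Its eigenvalues are at most $2\vol_{\max}$. We write $G=L^{-1}$, and we let $\vec b$ be
the indicator vector of the source. The grounded solution of Kirchhoff's equations is
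$\vec p=G\vec b$, and the current from $u$ to $v$ is $w_{uv}(p_u-p_v)$. The
\emph{effective resistance} between $u$ and the sink is $R_u=G_{uu}$. The \emph{energy}
of the flow is $E=\vec p\tp L\vec p=R_{\source}$.

We use $\norm\cdot$ for the Euclidean and spectral norms, and $\preceq$ for the
semidefinite order. All implied constants are absolute. The following facts are
standard~\cite{LP}.

\begin{fact}\label{fact}
In a connected network with arbitrary positive weights:
\begin{enumerate}
\item[(i)] $0\le G_{uv}\le G_{uu}$, and $R_u\ge1/\vol(u)$;
\item[(ii)] $R_u=\max_{\vec y}\,(2y_u-\vec y\tp L\vec y)$, and $R_u\le\sum_e1/w_e$, where
the sum is over any path from $u$ to the sink;
\item[(iii)] a unit electrical flow $f$ between two nodes is a convex combination of unit
flows on simple paths, so $|f_{uv}|\le1$ on every edge and $\sum_{v\sim u}|f_{uv}|\le2$ at
every node.
\end{enumerate}
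\end{fact}
In particular, our network satisfies $R_u\le n$ and $\norm{\vec p}_\infty=E\ge1/(NW)$.

\section{Capping the weights}\label{se:cap}

Fix a budget $\theta>0$. Call a node $u$, possibly the sink, \emph{saturated} if
$\vol(u)>\theta$. A saturated node computes the unique threshold $\tau_u>0$ with
\[
 \sum_{v\sim u}\min(w_{uv},\tau_u)=\theta .
\]
All other nodes set $\tau_u=\infty$. The \emph{capped weights} are
\[
 w^\theta_{uv}=\min(w_{uv},\tau_u,\tau_v),
\]
and a node learns them from one exchange with its neighbors. They are positive,
nondecreasing in $\theta$, and equal to $w$ when $\theta\ge\vol_{\max}$. Every capped volume
is at most $\theta$. Let $L^\theta$ be the capped grounded Laplacian and $G^\theta$ its
inverse. Then $G\preceq G^{\theta'}\preceq G^\theta$ for $\theta\le\theta'$.

\begin{theorem}\label{thm:cap}
In every connected simple graph with positive weights, for all $\theta>0$ and $s\ne\sink$,
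\[
 G_{ss}\le G^\theta_{ss}\le G_{ss}+\frac{12n}{\theta}.
\]
\end{theorem}
\begin{proof}
Only the upper bound needs proof. Send a unit current from $s$ to the sink in the capped
network. Let $\vec x\ge\vec0$ be its potentials, so that $x_s=G^\theta_{ss}$, and let
$f_{uv}=w^\theta_{uv}(x_u-x_v)$. To each saturated node $u$ assign the interval
\[
 I_u=[\,x_u-2/\tau_u,\ x_u+2/\tau_u\,],
\]
and let $U$ be the union of these intervals. We first show that its length satisfies
$|U|\le12n/\theta$.

The intervals that are maximal under inclusion cover $U$. Choose a minimal subfamily of
them that still covers $U$, and let $S$ be the corresponding set of nodes. If three
intervals share a point, one of them lies in the union of the other two. Hence no point
belongs to more than two chosen intervals.

We claim that for $u\in S$ and $v\sim u$,
\begin{equation}\label{eq:half}
 \min(w_{uv},\tau_u)\le2w^\theta_{uv}.
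\end{equation}
Otherwise $v$ is saturated and $w^\theta_{uv}=\tau_v<\tau_u/2$. Fact~\ref{fact}(iii) then
gives $|x_u-x_v|\le1/\tau_v$. Since $2/\tau_u<1/\tau_v$, we get $I_u\subsetneq I_v$, which
contradicts maximality.

For $u\in S$, let $n_u$ be the number of nodes with potential in $I_u$, including $u$.
Consider the identity
\[
 \frac{\theta}{\tau_u}=\sum_{v\sim u}\frac{\min(w_{uv},\tau_u)}{\tau_u}.
\]
At most $n_u-1$ terms have $x_v\in I_u$, and each of them is at most $1$. If
$x_v\notin I_u$, then by \eqref{eq:half} the term is at most
$2w^\theta_{uv}/\tau_u\le|f_{uv}|$, and these terms sum to at most $2$. So
$\theta/\tau_u\le n_u+1$, and
\[
 |U|\le\sum_{u\in S}\frac4{\tau_u}\le\frac4\theta\,(2n+|S|)\le\frac{12n}\theta .
\]

We now flatten the potentials on $U$ by setting $y_u=|[0,x_u]\setminus U|$. This is a
nondecreasing $1$-Lipschitz function of $x_u$, with $y_{\sink}=0$ and $y_s\ge x_s-|U|$.
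Suppose $w^\theta_{uv}<w_{uv}$, say $w^\theta_{uv}=\tau_u$. Then $|x_u-x_v|\le1/\tau_u$, so
$x_v\in I_u$ and $y_u=y_v$. On all other edges $w_{uv}=w^\theta_{uv}$. In both cases
$w_{uv}(y_u-y_v)^2\le f_{uv}(y_u-y_v)$. As $f$ is a unit flow, summing over the edges gives
$\vec y\tp L\vec y\le y_s$. By Fact~\ref{fact}(ii),
\[
 G_{ss}\ge2y_s-\vec y\tp L\vec y\ge y_s\ge G^\theta_{ss}-\frac{12n}\theta. \qedhere
\]
\end{proof}

\paragraph{The layers.}
Put $J=\lceil\log_{64}(NW)\rceil$. For $0\le j\le J$, \emph{layer $j$} is the network capped
at $\theta_j=64^j$. We write $L_j=L^{\theta_j}$ and $G_j=G^{\theta_j}$. Thus $L_J=L$, and the
eigenvalues of $L_j$ lie in $(0,2\theta_j]$.

\begin{cor}\label{cor:cap}
For $j\le k\le J$, the entries of $G_j-G_k$ are at most $12n/\theta_j$ in absolute value, and
$\norm{G_j-G_k}\le12n^2/\theta_j$. The entries of $G_j$ lie in $[0,13n]$, and
$\norm{G_j}\le13n^2$.
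\end{cor}
\begin{proof}
We have $0\preceq G_j-G_k\preceq G_j-G$, so Theorem~\ref{thm:cap} bounds the diagonal of
$G_j-G_k$. In a positive semidefinite matrix, every entry is bounded in absolute value by the
largest diagonal entry, and the norm is bounded by the trace. For the second claim use
$(G_j)_{uu}\le R_u+12n\le13n$ and Fact~\ref{fact}(i).
\end{proof}

\section{A layered Jacobi method}\label{se:layers}

Set
\[
 \gamma=\frac1{1000N},\qquad a=1-\gamma,\qquad \rho=1-\frac\gamma5,\qquad j^-=\max(j-1,0).
\]
Each layer $j$ has a vector of \emph{potentials} $\vec y_j$, their previous values
$\vec y_j'$, and an \emph{anchor} $\vec g_j$. Each layer $j<J$ also has a \emph{demand}
$\vec d_j$ and two buffers $\vec d_j',\vec d_j''$. The top demand is the constant
$\vec d_J=\vec b$. A node stores its own entry of each vector. In each round, all the
following assignments are made simultaneously:
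\begin{equation}\label{eq:dyn}
\begin{aligned}
 \vec y_j&\leftarrow 2a\,\vec y_j-a^2\vec y_j'+\gamma^2\vec g_j
          +\frac a{\theta_j}(\vec d_j-L_j\vec y_j),\\
 \vec y_j'&\leftarrow\vec y_j,\qquad
 \vec g_j\leftarrow a\,\vec g_j+\gamma\,\vec y_{j^-} &&(0\le j\le J),\\[3pt]
 \vec d''_{j-1}&\leftarrow a\,\vec d''_{j-1}+\gamma\big(\vec d_j-(L_j-L_{j-1})\vec y_j\big),\\
 \vec d'_{j-1}&\leftarrow a\,\vec d'_{j-1}+\gamma\,\vec d''_{j-1},\qquad
 \vec d_{j-1}\leftarrow a\,\vec d_{j-1}+\gamma\,\vec d'_{j-1} &&(1\le j\le J).
\end{aligned}
\end{equation}
Only the products with $L_j$ and $L_{j-1}$ need communication, which gives
Algorithm~\ref{algo:layers}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInput{Parameter}{Parameters}
\Parameter{$u\ne\sink$, $N$, $W$}
set the entries of all $\vec y_j,\vec y_j',\vec g_j$ at $u$ to $0$, and those of all
$\vec d_j,\vec d_j',\vec d_j''$ to $b_u$\;
\While{true}{
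 broadcast the entries of $\vec y_0,\dots,\vec y_J$ at $u$\;
 receive those of each neighbor (they are $0$ at the sink)\;
 update the registers of $u$ by \eqref{eq:dyn}\;
 report the entry of $\vec y_0$ at $u$ as the estimate of $p_u$\;
}
\caption{The layered Jacobi method.}\label{algo:layers}
\end{algorithm}

Informally, layer $j$ runs a Jacobi-type iteration with momentum for
$L_j\vec y_j=\vec d_j$. The anchor pulls it weakly towards the layer below, which takes care
of the modes that are too slow in layer $j$. The demand passed downwards is corrected for the
change of weights, so that all layers share one solution. The moving averages keep the
oscillations of a layer from exciting the others.

\subsection{Correctness and rate of convergence}

Since $2a-a^2+\gamma^2=1$ and $L_J\vec p=\vec b$, the state
\[
 \vec y_j=\vec y_j'=\vec g_j=\vec p,\qquad \vec d_j=\vec d_j'=\vec d_j''=L_j\vec p
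\]
is a fixed point of \eqref{eq:dyn}. Let $\vec e(t)$ be the state after $t$ rounds minus this
fixed point. Then $\vec e(t)=M^t\vec e(0)$, where $M$ is the linear map given by
\eqref{eq:dyn} with $\vec d_J=\vec0$. We bound $M^t$ through the resolvent of $M$.

\paragraph{Additional notation.}
Let
\[
 \mu_j=\frac{\gamma^2\theta_j}a,\qquad A_j=\frac{L_j}{\mu_j},\qquad
 H_j=A_j(I+A_j)^{-1},\qquad \Delta_j=\mu_j(G_{j-1}-G_j)\quad(j\ge1).
\]
The matrix $H_j$ is invertible and has norm at most $1$. It discounts the slow modes of layer
$j$. On real or complex states $\vec s$ we use the norm
\[
 \norm{\vec s}_*=\max_j\,4^j\max\big\{\norm{H_j\vec y_j},\norm{H_j\vec y_j'},\norm{H_j\vec g_j},
 \norm{G_j\vec d_j},\norm{G_j\vec d_j'},\norm{G_j\vec d_j''}\big\},
\]
where the last three terms are absent for $j=J$. The same symbol denotes the induced operator
norm.

The first lemma says that adjacent layers interact weakly.

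\begin{lemma}\label{le:static}
We have $\norm{\Delta_j}\le10^{-3}$ for $1\le j\le J$, and $\norm{A_0^{-1}}\le10^{-3}$.
Moreover, $\norm{H_iA_{i^-}^{-1}}\le1/56$ for $0\le i\le J$.
\end{lemma}
\begin{proof}
Corollary~\ref{cor:cap} gives $\norm{\Delta_j}\le768\gamma^2n^2/a$ and
$\norm{A_0^{-1}}\le13\gamma^2n^2/a$, and both are below $10^{-3}$. This also settles the case
$i=0$. For $i\ge1$ we have $A_{i-1}^{-1}=\mu_{i-1}G_{i-1}=(A_i^{-1}+\Delta_i)/64$. Therefore
\[
 \norm{H_iA_{i-1}^{-1}}=\tfrac1{64}\norm{(I+A_i)^{-1}+H_i\Delta_i}
 \le\tfrac{1.001}{64}\le\tfrac1{56}.\qedhere
\]
\end{proof}

The second lemma bounds the response of a single layer.

\begin{lemma}\label{le:freq}
Let $z\in\mathbb C$ with $|z|\ge\rho$, and put $\sigma=(z-a)/\gamma$ and $\omega=\sigma^2/z$.
Then $|\sigma|\ge4/5$ and $|\omega|\le1.01|\sigma|^2$. The matrix $\omega I+A_j$ is invertible,
and with $Q_j=(I+A_j)(\omega I+A_j)^{-1}$ we have
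\[
 \norm{(\omega I+A_j)^{-1}}\le\frac2{|\sigma|},\qquad \norm{Q_j}\le7|\sigma| .
\]
\end{lemma}
\begin{proof}
The first two claims follow from $|z|-a\ge\frac45\gamma\max(1,|z|)$ and $1/\rho\le1.01$. An
eigenvalue of $A_j$ has the form $\alpha=a\ell/\gamma^2$ with $0<\ell\le2$. Choose
$\varphi\in(0,\pi/2]$ with $2\cos\varphi=2-\ell$. Then
\[
 \gamma^2z\,(\omega+\alpha)=(z-a)^2+a\ell z=(z-ae^{\mathrm i\varphi})(z-ae^{-\mathrm i\varphi}).
\]
Each factor on the right has modulus at least $|z|-a\ge\frac45\gamma|z|$. The average of their
squared moduli is $|z|^2+a^2-2a\cos\varphi\,\mathrm{Re}\,z$. If $\mathrm{Re}\,z\ge0$, this is at
least $|z-a|^2$. Otherwise it is at least $|z|^2+a^2\ge|z-a|^2/2$. So one of the factors has
modulus at least $\gamma|\sigma|/\sqrt2$, and
\[
 |\omega+\alpha|\ge\frac4{5\sqrt2}|\sigma|\ge\frac{|\sigma|}2 .
\]
Using $|\sigma|\ge4/5$, we also get
\[
 \Big|\frac{1+\alpha}{\omega+\alpha}\Big|\le1+\frac{1+|\omega|}{|\omega+\alpha|}
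 \le1+\frac2{|\sigma|}+2.02|\sigma|\le7|\sigma|.
\]
The matrix bounds follow because $A_j$ has an orthonormal basis of eigenvectors.
\end{proof}

We now combine the layers. The next bound does not depend on how many there are.

\begin{lemma}\label{le:power}
The spectral radius of $M$ is less than $\rho$, and $\norm{M^t}_*=O(N^4)\rho^t$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Let $|z|\ge\rho$, and suppose that $(zI-M)\vec s=\hat{\vec s}$ with $\norm{\hat{\vec s}}_*=F$. We
write $\vec y_j,\vec g_j,\dots$ for the components of $\vec s$, and put hats on those of
$\hat{\vec s}$. Define
\[
 \vec x_j=G_j\vec d_j\quad(\text{so }\vec x_J=\vec0),\qquad
 \tilde{\vec g}_j=\vec g_j+\gamma^{-2}\big(\hat{\vec y}_j-a^2\hat{\vec y}_j'/z\big).
\]
Since $a^2\le|z|$, we have $4^j\norm{H_j(\tilde{\vec g}_j-\vec g_j)}\le2F/\gamma^2$. Substitute
$\vec y_j'=(\vec y_j+\hat{\vec y}_j')/z$, and use $z-2a+a^2/z=\gamma^2\omega$ and
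$aL_j/\theta_j=\gamma^2A_j$. The system becomes
\begin{gather}
 (\omega I+A_j)\vec y_j=A_j\vec x_j+\tilde{\vec g}_j,\label{eq:y}\\
 \sigma\vec g_j=\vec y_{j^-}+\hat{\vec g}_j/\gamma,\label{eq:g}\\
 \sigma\vec d''_{j-1}=\vec d_j-(L_j-L_{j-1})\vec y_j+\hat{\vec d}''_{j-1}/\gamma,\label{eq:d2}\\
 \sigma\vec d'_{j-1}=\vec d''_{j-1}+\hat{\vec d}'_{j-1}/\gamma,\qquad
 \sigma\vec d_{j-1}=\vec d'_{j-1}+\hat{\vec d}_{j-1}/\gamma.\label{eq:d}
\end{gather}
We derive two inequalities between
\[
 X=\max_j4^j\norm{\vec x_j}\qquad\text{and}\qquad Y=\max_j4^j\norm{H_j\tilde{\vec g}_j}.
\]

\emph{Anchors.} Since $A_j(\omega I+A_j)^{-1}=Q_jH_j$, equation \eqref{eq:y} gives
\[
 \vec y_j=Q_jH_j\vec x_j+A_j^{-1}Q_jH_j\tilde{\vec g}_j .
\]
Fix $i$ and let $j=i^-$. By Lemmas~\ref{le:static} and~\ref{le:freq},
\[
 \norm{H_i\vec y_j}\le7|\sigma|\Big(\norm{\vec x_j}+\tfrac1{56}\norm{H_j\tilde{\vec g}_j}\Big).
\]
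Insert this in \eqref{eq:g} for layer $i$, and use $4^i\le4\cdot4^j$. We obtain
\[
 4^i\norm{H_i\tilde{\vec g}_i}\le28X+\frac Y2+\frac{5F}{4\gamma}+\frac{2F}{\gamma^2}.
\]
Taking the maximum over $i$ yields
\begin{equation}\label{eq:Y}
 Y\le56X+6F/\gamma^2 .
\end{equation}

\emph{Demands.} Let $1\le j\le J$. Because $G_{j-1}L_j=I+\Delta_jA_j$, we have
\begin{align*}
 G_{j-1}\big(\vec d_j-(L_j-L_{j-1})\vec y_j\big)
 &=G_{j-1}L_j(\vec x_j-\vec y_j)+\vec y_j\\
 &=\vec x_j+\Delta_jA_j(\vec x_j-\vec y_j)\\
 &=\vec x_j+\Delta_jQ_jH_j(\omega\vec x_j-\tilde{\vec g}_j).
\end{align*}
The last step uses \eqref{eq:y} in the form
$(\omega I+A_j)(\vec x_j-\vec y_j)=\omega\vec x_j-\tilde{\vec g}_j$. Now \eqref{eq:d2} and
\eqref{eq:d} give
\[
 \vec x_{j-1}=\frac{\vec x_j+\Delta_jQ_jH_j(\omega\vec x_j-\tilde{\vec g}_j)}{\sigma^3}
 +\frac1\gamma\,G_{j-1}\Big(\frac{\hat{\vec d}_{j-1}}\sigma
 +\frac{\hat{\vec d}'_{j-1}}{\sigma^2}+\frac{\hat{\vec d}''_{j-1}}{\sigma^3}\Big).
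\]
By the two lemmas,
\[
 \norm{\vec x_{j-1}}\le
 \Big(\big(\tfrac54\big)^3+\tfrac{7.07}{1000}\Big)\norm{\vec x_j}
 +\tfrac7{1000}\big(\tfrac54\big)^2\norm{H_j\tilde{\vec g}_j}+\frac{5F}{4^{j-1}\gamma}.
\]
The two coefficients are below $2$ and $0.012$. As $\vec x_J=\vec0$, it follows that
$X\le X/2+0.003\,Y+5F/\gamma$. Since $\gamma\le10^{-3}$, this gives
\begin{equation}\label{eq:X}
 X\le0.006\,Y+0.01\,F/\gamma^2 .
\end{equation}

\emph{Conclusion.} Inequalities \eqref{eq:Y} and \eqref{eq:X} imply $Y\le10F/\gamma^2$ and
$X\le F/\gamma^2$. This bounds the components $\vec g_j$ and $\vec d_j$ of $\vec s$. Since $H_j$
commutes with $A_j$, equation \eqref{eq:y} and Lemma~\ref{le:freq} give
$4^j\norm{H_j\vec y_j}\le7|\sigma|X+2Y/|\sigma|$. The remaining components are
\[
 \vec y_j'=(\vec y_j+\hat{\vec y}_j')/z,\qquad
 \vec d_j'=\sigma\vec d_j-\hat{\vec d}_j/\gamma,\qquad
 \vec d_j''=\sigma\vec d_j'-\hat{\vec d}_j'/\gamma .
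\]
Altogether, $\norm{\vec s}_*=O(|\sigma|^2F/\gamma^2)$.

The case $F=0$ shows that $M$ has no eigenvalue of modulus at least $\rho$. On the circle
$|z|=\rho$ we have $|\sigma|\le2/\gamma$, so $\norm{(zI-M)^{-1}}_*=O(\gamma^{-4})=O(N^4)$. The
claim follows from Cauchy's formula
\[
 M^t=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}z^t(zI-M)^{-1}\,dz .\qedhere
\]
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
On every connected network with at most $N$ nodes and weights in $[1,W]$, the vectors
$\vec y_j$ of the dynamics \eqref{eq:dyn} converge to $\vec p$ from any initial state. With the
initialization of Algorithm~\ref{algo:layers}, for all $t\ge0$,
\[
 \norm{\vec y_0(t)-\vec p}\le C\,N^6\Big(1-\frac1{5000N}\Big)^t,
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Convergence follows from Lemma~\ref{le:power}. For the explicit bound we estimate the initial
error. In the demands and buffers of layer $j$ it equals $\vec b-L_j\vec p$, and
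\[
 \norm{G_j(\vec b-L_j\vec p)}=\norm{(G_j-G_J)\vec b}\le12n^2/\theta_j .
\]
In the other registers it equals $-\vec p$. Write $\vec p=G_j\vec b-(G_j-G_J)\vec b$, and note
that $H_jG_j=\mu_j^{-1}(I+A_j)^{-1}$. Then
\[
 \norm{H_j\vec p}\le1/\mu_j+12n^2/\theta_j=O(N^2/\theta_j).
\]
As $4^j\le\theta_j$, we get $\norm{\vec e(0)}_*=O(N^2)$, and hence
$\norm{\vec e(t)}_*=O(N^6)\rho^t$. Finally, $\norm{H_0^{-1}}=\norm{I+A_0^{-1}}\le2$, so
$\norm{\vec y_0(t)-\vec p}\le2\norm{\vec e(t)}_*$.
\end{proof}

\subsection{Time and message complexity}

\begin{cor}\label{cor:time}
Let $0<\epsilon<1$. After $O(N\log(N/\epsilon))$ rounds, Algorithm~\ref{algo:layers} gives all
potentials within an additive $\epsilon$. After $O(N\log(NW/\epsilon))$ rounds, it gives all
currents within an additive $\epsilon$, and
$(\vec y_0-\vec p)\tp L(\vec y_0-\vec p)\le\epsilon^2E$. Each node has $O(\log(NW))$ registers,
and each round uses $O(m)$ messages of $O(\log(NW))$ numbers.
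\end{cor}
\begin{proof}
The first claim is immediate from Theorem~\ref{thm:main}. For the second it suffices that
$\norm{\vec y_0-\vec p}\le\epsilon/(2NW)$, since $w_{uv}\le W$, $\norm L\le2NW$ and
$E\ge1/(NW)$. A node has at most $6(J+1)$ registers and broadcasts $J+1$ of them.
\end{proof}

\begin{remark}
If only the potentials are needed, within a prescribed additive $\epsilon$, then $W$ can be
dropped altogether. For an arbitrary top layer $J$, the same proof gives Theorem~\ref{thm:main}
with $G_J\vec b$ in place of $\vec p$. Theorem~\ref{thm:cap} gives
$\norm{G_J\vec b-\vec p}\le\mathrm{tr}(G_J-G)\le12n^2/\theta_J$. So $O(\log(N/\epsilon))$ layers
suffice for all weights in $[1,\infty)$.
\end{remark}

\begin{remark}
If $n$ and the extreme weights are not known in advance, they can be collected and distributed
along a breadth-first tree rooted at the sink in $O(n)$ rounds. This standard preprocessing is
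not itself a linear dynamics.
\end{remark}

\section{Two token methods}\label{se:tokens}

In the token process of \cite{BBN}, the state of a node is an integer. We give two layered
processes with integer states. The first keeps the rate of Theorem~\ref{thm:main}, but it uses
signed counters and local arithmetic. The second uses only independent random walkers, but it is
slower and has a small bias.

\subsection{Signed counters}

Fix an integer $K\ge1$. Each register of layer $j$ now holds a signed number of tokens, each
worth $1/(4^jK)$. A node evaluates \eqref{eq:dyn} and rounds each result at random to one of the
two nearest multiples of the token value, so that its expectation is preserved. The initial state
is that of Algorithm~\ref{algo:layers}. The estimator $\vec V_K^{(t)}$ is the value of $\vec y_0$
after $t$ rounds.

\begin{theorem}\label{thm:counters}
Under the assumptions of Theorem~\ref{thm:main}, for all $K\ge1$ and $t\ge0$,
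\[
 \norm{\ex\vec V_K^{(t)}-\vec p}=O(N^6)\Big(1-\frac1{5000N}\Big)^t .
\]
In every execution, $\norm{\vec V_K^{(t)}-\ex\vec V_K^{(t)}}=O(N^8/K)$, and each counter fits in
$O(\log(NWK))$ bits.
\end{theorem}
\begin{proof}
The error now obeys $\vec e(t+1)=M\vec e(t)+\boldsymbol\xi(t)$, where the rounding error
$\boldsymbol\xi(t)$ has mean zero. So the expected state follows \eqref{eq:dyn}, and
Theorem~\ref{thm:main} gives the first claim.

The entries of $\boldsymbol\xi(t)$ in layer $j$ are at most $1/(4^jK)$ in absolute value. Since
$\norm{H_j}\le1$ and $\norm{G_j}\le13n^2$, we have $\norm{\boldsymbol\xi(t)}_*\le13n^{5/2}/K$. By
Lemma~\ref{le:power},
\[
 \norm{\vec e(t)-\ex\vec e(t)}_*\le\frac{O(N^4)}{1-\rho}\cdot\frac{13n^{5/2}}K=O(N^8/K).
\]
Together with $\norm{H_0^{-1}}\le2$, this proves the second claim. It also shows that
$\norm{\vec e(t)}_*=O(N^8)$ at all times. We have $\norm{G_j^{-1}}\le2\theta_j$,
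$\norm{H_j^{-1}}\le1+\mu_j\norm{G_j}\le2\theta_j$ and $\norm{\vec p}\le n^2$. So every register has
value $O(N^8\theta_J)$, and every counter is $O(N^8\theta_J4^JK)$ in absolute value.
\end{proof}

\subsection{Aging random walks}

Fix $0<\epsilon<1$ and let $\delta=\epsilon/(10^5N^2)$. Each token now carries a layer index,
which starts at $J$ and slowly decreases (Algorithm~\ref{algo:aging}). A token trapped among heavy
edges eventually sees them capped, and can then leave through a light edge. The probabilities in
the algorithm are well defined, since the volumes in layer $j$ are at most $\theta_j$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInput{Parameter}{Parameters}
\Parameter{$u\in\mathcal V$, $N$, $W$, $K$, $\epsilon$}
\For{each token at $u$, with layer index $j$, independently}{
 choose one of the following exclusive actions:\;
 \quad send it to neighbor $v$, with probability $w^{\theta_j}_{uv}/(2\theta_j)$ for each $v$\;
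 \quad if $j\ge1$, lower its index to $j-1$, with probability $\delta$\;
 \quad do nothing, with the remaining probability\;
}
receive the tokens sent to $u$\;
\lIf{$u=\sink$}{delete all tokens at $u$}
\lIf{$u=\source$}{create $K$ tokens with index $J$}
\caption{One round of the diffusion of aging tokens.}\label{algo:aging}
\end{algorithm}

The process starts with no tokens. Let $Z_j^{(t)}(u)$ be the number of tokens with index $j$ at
$u$ after $t$ rounds. The estimator is
\[
 \widetilde V_K^{(t)}(u)=\sum_{j=0}^J\frac{Z_j^{(t)}(u)}{2K\theta_j}.
\]

\begin{theorem}\label{thm:aging}
Under the assumptions of Theorem~\ref{thm:main}, let $u\ne\sink$ and
$t\ge C'N^2\epsilon^{-1}\log(NW/\epsilon)$, where $C'$ is a suitable absolute constant. Then
\[
 |\ex\widetilde V_K^{(t)}(u)-p_u|\le\epsilon E/25 .
\]
If also $K\ge21R_u/(\epsilon^2E)$, then $|\widetilde V_K^{(t)}(u)-p_u|\le\epsilon E$ with
probability at least $4/5$. At any time, the expected number of tokens in the network is
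$O(KN^2\epsilon^{-1}\log(NW))$.
\end{theorem}
\begin{proof}
\emph{Lifetime.} Divide the life of a token into blocks of $B=\lceil1/\delta\rceil$ rounds. With
index $0$ and starting from $v$, its expected time to absorption is
$2\sum_{v'}(G_0)_{vv'}\le26n^2\le B/2$. With index $j\ge1$, it survives a block with the same index
with probability at most $(1-\delta)^B\le1/2$. So in each block, whatever the past, it is absorbed
or its index drops with probability at least $1/2$. Its expected lifetime is thus at most
$2(J+1)B$, which proves the last claim. It survives $k$ blocks with probability at most
\begin{equation}\label{eq:life}
 \Pr[\mathrm{Bin}(k,1/2)\le J]\le2^J\,\ex\,2^{-\mathrm{Bin}(k,1/2)}=2^J(3/4)^k .
\end{equation}

\emph{Bias.} Define $\vec q_j\ge\vec0$ by letting $2\theta_jq_j(v)$ be the expected number of rounds
that one token spends at $v$ with index $j$, and put $\vec q=\sum_j\vec q_j$. After $t$ rounds,
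$K$ tokens have been created for each age $0,\dots,t-1$. Hence \eqref{eq:life} gives
\begin{equation}\label{eq:tail}
 0\le q(u)-\ex\widetilde V_K^{(t)}(u)\le2^{J+1}B\,(3/4)^{\lfloor t/B\rfloor}\le\epsilon E/50,
\end{equation}
where the last step uses $E\ge1/(NW)$ and the assumption on $t$.

Let $\vec r_{J+1}=\vec b$, $\vec r_0=\vec0$, and $\vec r_j=2\delta\theta_j\vec q_j$ for
$1\le j\le J$. Thus $r_{j+1}(v)$ is the probability that a token acquires index $j$ at $v$. Within
layer $j$ the transition matrix is $I-L_j/(2\theta_j)$, minus $\delta I$ if $j\ge1$. The balance
equation for the occupation times is therefore $L_j\vec q_j=\vec r_{j+1}-\vec r_j$. Summation by
parts gives
\[
 \vec q=\sum_{j=0}^JG_j(\vec r_{j+1}-\vec r_j)=\vec p+\sum_{j=1}^J(G_{j-1}-G_j)\vec r_j .
\]
Set $\beta=13n\sum_{j=1}^J\norm{\vec r_j}_1/\theta_{j-1}$. By Corollary~\ref{cor:cap},
$\norm{\vec q-\vec p}_\infty\le\beta$. Since all $\vec q_j$ are nonnegative,
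\[
 \beta\le13\cdot128\,\delta n\norm{\vec q}_1\le0.017\,\epsilon\norm{\vec q}_\infty
 \le0.017\,\epsilon\,(E+\beta).
\]
So $\beta\le\epsilon E/50$ and $\norm{\vec q}_\infty\le1.02E$. With \eqref{eq:tail}, this proves the
first claim.

\emph{Stochastic accuracy.} Call layer $j$ \emph{low} if $\theta_j<1/R_u$. Layer $J$ is not low, by
Fact~\ref{fact}(i). For a low layer, $(G_j)_{uu}\le R_u+12n/\theta_j\le13n/\theta_j$. As $G_j$ and
$\vec r_j$ are nonnegative, Fact~\ref{fact}(i) gives
\[
 q_j(u)\le(G_j\vec r_{j+1})_u\le13n\norm{\vec r_{j+1}}_1/\theta_j .
\]
So the low layers contribute to the estimator a nonnegative term of mean at most $\beta$. By
Markov's inequality, with probability at least $9/10$ this term is at most $\epsilon E/5$, and it is
then within $\epsilon E/5$ of its mean.

The other layers contribute a sum of independent variables, one per token, with values in
$[0,R_u/(2K)]$ and total mean at most $1.02E$. The variance of this sum is at most $0.51R_uE/K$. By
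Chebyshev's inequality and the assumption on $K$, the sum is within $\epsilon E/2$ of its mean with
probability at least $9/10$. If both events occur, the total error is at most
$(\frac1{25}+\frac15+\frac12)\epsilon E<\epsilon E$.
\end{proof}

At the source $R_u=E$, so $K=O(\epsilon^{-2})$ suffices to estimate the effective resistance within
a factor $1\pm\epsilon$, in time logarithmic in $W$. For comparison, take a path of two edges, with
weight $W$ at the source and weight $1$ at the sink. There $E>1$, while the estimator of \cite{BBN}
at the source is at most $t/W$ after $t$ rounds.

\section{Limits on time and memory}\label{se:lb}

The linear dependence on $n$ cannot be avoided. Take a path from the source to the sink, with unit
weights on the half nearer to the source. Give the edges of the other half either all weight $1$ or
all weight $2$. The two values of $p_{\source}$ differ by $\Omega(n)$, and under any protocol the
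source needs $\Omega(n)$ rounds to tell the two networks apart.

We next show that a bounded number of registers is not enough. A \emph{local linear dynamics with
$k$ registers} is an iteration $\vec s\leftarrow M\vec s+\vec c$ on $\mathbb R^{kn}$, in which the
$k$ rows of $(M,\vec c)$ that belong to a node $u$ depend on the weights only through the edges
incident to $u$ or to its neighbors. The rows may depend in any way on $u$, on the unweighted graph
and on $W$. This class contains the expected token diffusion of \cite{BBN}, its versions with a
momentum parameter chosen from $n$ and $W$, and the dynamics \eqref{eq:dyn}.

\begin{proposition}\label{prop:lb}
Let $W\ge4$. Consider a local linear dynamics with $k$ registers on the $8$-cycle, with the source
opposite to the sink. Suppose that for all weights in $[1,W]$, the spectral radius of $M$ is at most
$1-\lambda<1$, and the first register of the source equals $p_{\source}$ at the fixed point. Then
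\[
 \lambda\le4\,(W/4)^{-c_k},\qquad c_k=\frac1{16k\,2^{8k}} .
\]
\end{proposition}
\begin{proof}
We vary the weights of two opposite edges and give weight $W$ to the other six. No row of
$(M,\vec c)$ depends on both variable edges. Each of the two paths from source to sink contains one
of them, and the conductance of each path can be set to any value in $[1,W/4]$.

Let $d=8k$, $r=2^d$ and $h=(W/4)^{1/(2r)}$. For $0\le i,j\le r$, set the two conductances to
$h^{2i}$ and $h^{2j}$, so that $p_{\source}=1/(h^{2i}+h^{2j})$. Let $D_{ij}$ be the corresponding
value of $\det(I-M)$. The spectral assumption gives $\lambda^d\le|D_{ij}|\le2^d$.

By Cramer's rule, $D_{ij}/(h^{2i}+h^{2j})$ is the determinant of a $d\times d$ matrix in which a
fixed set of rows depends only on $i$, and the other rows depend only on $j$. Laplace expansion along
the first set writes it as a sum of at most $2^d=r$ products of a function of $i$ and a function of
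$j$. Hence the $(r+1)\times(r+1)$ matrix
\[
 T_{ij}=\frac{h^{i+j}D_{ij}}{h^{2i}+h^{2j}}
\]
is singular, so it is not strictly diagonally dominant. We have $|T_{ii}|\ge\lambda^d/2$ and
$|T_{ij}|\le2^dh^{-|i-j|}$. If $h\ge2$, it follows that
$\lambda^d/2\le2^{d+1}/(h-1)\le2^{d+2}/h$. If $h<2$, then $\lambda^d/2\le2^{d+2}/h$ holds because
$\lambda\le1$. Taking $d$-th roots proves the claim.
\end{proof}

\section{Beyond fixed weights: An outlook}\label{se:outlook}

With a bound on the size of the network and logarithmically many registers per node, a fixed linear
rule computes electrical flows at a rate that does not depend on the weights. Several questions
remain. On the $8$-cycle, Proposition~\ref{prop:lb} shows that such a rate requires
$\Omega(\log\log W)$ registers, while we use $O(\log W)$. We also do not know whether independent
walkers can reach this rate without bias. Finally, all our results concern fixed weights. It would be
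interesting to couple the layers with a process that changes the weights over time, such as the slime
mold dynamics.

\end{document}
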